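\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Optimal $k$-Ported Broadcast Schedules in Logarithmic Time\\
for any Number of Processors $p>k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\"aff (2024) showed that round-optimal broadcast schedules for one-ported systems can be computed in $O(\log p)$ time per processor. We extend this to fully connected systems of $p$ processors with any number $k<p$ of ports. For $k\geq 2$, the best general result known to us, by Bar-Noy and Ho (1999), is optimal only up to one additional round. We determine the optimum exactly.

Broadcasting $n$ indivisible blocks takes $\ceiling{\log_{k+1}p}+\ceiling{(n-c)/k}$ rounds, where $c\in\{1,\ldots,k\}$ is read off the base-$(k+1)$ digits of $p-2$, except in an explicit family of cases with $k\geq 6$ that take exactly one round more. After $O(\log p)$ preprocessing on a word RAM, with no communication, each processor finds its send and receive operations for any round in $O(k)$ time. Two ports may be used for the same partner in a round, but for $p>(k+1)^3$ this is not needed. Unlike Tr\"aff's schedules, ours are not circulant. For each $k\geq3$ we give infinitely many $p$ and $n$ for which no circulant schedule is optimal.
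\end{abstract}

\section{Introduction}

A pipelined broadcast algorithm should use as few communication rounds as possible, and each processor should be able to work out its own part quickly. Both goals have been reached for processors with one communication port. This paper reaches them for processors with several ports.

The problem is as follows. One of $p$ fully connected processors, the \emph{root}, has $n\geq1$ indivisible blocks that all others must obtain. In a round, each processor can send $k$ messages and receive $k$ messages. A message is one block that the sender had before the round. We assume $1\leq k<p$ throughout. The ports are independent, so two messages of a round may join the same two processors. Appendix~\ref{app:distinct} removes this possibility for $p>(k+1)^3$.

For $k=1$ the optimum is $n-1+\ceiling{\log_2p}$ rounds, and several algorithms attain it~\cite{BKS,Jia,KC,TR}. The main theorems of Tr\"aff~\cite{Traff} give such schedules on a circulant graph, computed by each processor on its own in $O(\log p)$ time and then used in $O(1)$ time per round. For general $k$ the closest work is that of Bar-Noy and Ho~\cite{BH}, whose algorithm is optimal up to an additive term of one. The basic lower bound is $\ceiling{n/k}-1+\ceiling{\log_{k+1}p}$, and counting messages sometimes raises it by one~\cite{BH}. We know of no earlier work that determines the optimum for general $k$.

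We give the exact number of rounds for all $n$ and all $k<p$ (Theorem~\ref{thm:rounds}). The schedules that attain it need $O(\log p)$ preprocessing and $O(1)$ time per port and round on a word RAM (Theorem~\ref{thm:compute}). For $k=1$ these are the round and time bounds of~\cite{Traff}. For larger $k$, counting messages does not give the right answer, and we prove two sharper lower bounds. The optimum is not even monotone in $p$: with six ports, seven blocks take three rounds on $49$ processors and four rounds on $48$.

One feature of~\cite{Traff} is not retained, namely the circulant communication pattern on which the all-broadcast application there rests. Theorem~\ref{thm:circulant} shows that for $k\geq3$ no extension that is optimal for all $p$ and $n$ can retain it.

We use several known ideas. Letting a group of processors take turns at one node of a broadcast tree is the block-cyclic assignment of Karp, Sahay, Santos and Schauser~\cite{KSSS}, and rotating roles also occur in~\cite{BH}. Our first lower bound leads to bin covering with divisible item sizes, where greedy methods are known to be optimal~\cite{CGJ}. Ports are shared out by McNaughton's wrap-around rule~\cite{McN}. The only external result that the proofs depend on is a search structure~\cite{PT}, used for the time bound.

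\section{Broadcasting with $k$-Ported Schedules}

The root is processor $0$ and rounds are numbered from $1$. We write
\[
K=k+1,\quad q=\ceiling{\log_Kp},\quad d=q-1,\quad M=K^d,\quad N=p-1,\quad \delta=K^q-p ,
\]
so that $M\leq N<KM$. Let $p-2=\sum_{j\geq0}\mu_jK^j$ with $0\leq\mu_j\leq k$, and define
\begin{equation}\label{eq:c}
c_0=0,\qquad
c_{j+1}=\min\left\{\left\lfloor\frac{k}{\mu_j}\right\rfloor,
\left\lfloor\frac{k+c_j}{\mu_j+1}\right\rfloor\right\},\qquad c=c_q ,
\end{equation}
where the first term is omitted if $\mu_j=0$. If $\delta<k$, we also put
\begin{equation}\label{eq:exc}
m=k-\delta,\quad a=\floor{k/m},\quad b=k\bmod m,\quad \rho=a+b,\quad \omega=m-1-\rho .
\end{equation}
From $k=am+b$ we get
\begin{equation}\label{eq:rho}
\rho=k-a(m-1),\qquad \delta=(a-1)m+b,\qquad \rho(m-b)=k+b\omega .
\end{equation}
We call $p$ \emph{exceptional} if $\delta<k$ and $b\omega>\delta$. This forces $4\leq m<k$, and $k=5$, $m=4$ gives $b\omega=\delta$. Hence exceptional $p$ occur only for $k\geq6$. An example is $k=6$, $p=48$. We will show that the optimal number of rounds is
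\begin{equation}\label{eq:T}
T^*=q+\left\lceil\frac{n-c}{k}\right\rceil+
\begin{cases}
1&\text{if $p$ is exceptional, $n>1$ and $n\equiv1\pmod k$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Table~\ref{tab:example} shows a small optimal schedule.

\begin{table}
\caption{Receive schedule for $k=2$, $p=5$, $n=4$, where $q=c=2$ and $T^*=3$. An entry $x_r$ means that block $x$ is received from processor $r$.}
\label{tab:example}
\begin{center}
\begin{tabular}{lcccc}
Processor & 1&2&3&4\\
\toprule
Round 1 & $0_0$ & $1_0$ & & \\
Round 2 & $2_0$ & $3_0$ & $0_1,\ 1_2$ & $0_1,\ 1_2$\\
Round 3 & $1_4,\ 3_2$ & $0_3,\ 2_1$ & $2_1,\ 3_2$ & $2_0,\ 3_0$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{The lower bounds}

In lower bound proofs we delete redundant messages, so that the root receives nothing and every other processor receives each block once. A \emph{copy} is a block held by a non-root processor. Each copy descends from one message of the root, and the number of copies descending from such a message grows by a factor of at most $K$ per round. In particular, there are at most $K^t-1$ copies after round $t$.

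In a schedule with $T$ rounds, we call each of the $k$ ports of the root in round $T-j$ a \emph{coin} of value $K^j$. A coin yields at most as many copies as its value. The coins spent on any one block therefore have total value at least $N$.

\begin{lemma}\label{lem:coins}
Given $k$ coins of each of the values $K^0,\ldots,K^{j-1}$, the largest number of disjoint groups that each have value greater than $(p-2)\bmod K^j$ is $c_j$. Consequently
\[
1\leq c\leq h\leq k\qquad\text{for}\qquad h=\floor{(K^q-1)/N},
\]
and broadcasting $n$ blocks takes at least $q+\ceiling{(n-c)/k}$ rounds.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being clear. Let $R=(p-2)\bmod K^j$, and consider $u$ groups of coins of value at most $K^j$ that each exceed $\mu_jK^j+R$. The coins smaller than $K^j$ sum to $K^j-1$, so each group has at least $\mu_j$ coins of value $K^j$. In a group with exactly $\mu_j$ of them the smaller coins exceed $R$, so there are at most $c_j$ such groups. Thus $u\mu_j\leq k$ and $u(\mu_j+1)-c_j\leq k$. Conversely, if both inequalities hold, give $\mu_j$ coins of value $K^j$ to each group. Complete $\min\{u,c_j\}$ groups with smaller coins and each other group with one more coin of value $K^j$. This proves the first claim.

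For $j=q$ all coins sum to $K^q-1$, and $K^{q-1}\leq N\leq K^q-1$. This gives the bounds on $c$ and $h$. A broadcast in $T$ rounds has $K^T-1\geq N$, so $T\geq q$. Since $\mu_j=0$ for $j\geq q$, it has $n\leq c_T=c+k(T-q)$.
\end{proof}

Counting messages gives only $h$ in place of $c$. For $k=4$ and $p=9$, for instance, $h=3$ but $c=2$. Note that $\delta<k$ implies $K^q-1=N+\delta<2N$, and so $c=h=1$.

\begin{observation}\label{obs:cut}
If $n>k$ blocks are broadcast in $T$ rounds, then the last $T-1$ rounds broadcast at least $n-k$ blocks.
\end{observation}
Indeed, at most $k$ blocks leave the root in the first round.

The second lower bound comes from ports that must stay idle in the last round.

\begin{lemma}\label{lem:exceptional}
If $p$ is exceptional, then $k+1$ blocks cannot be broadcast in $q+1$ rounds.
\end{lemma}
\begin{proof}
Suppose they can. Consider the bipartite graph on the $K$ blocks and the $N$ non-root processors whose edges are the copies present after round $q$. It has at most $K^q-1=N+\delta$ edges. No processor is isolated, since it can receive only $k$ more blocks.

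Take a connected component with $\beta$ blocks, $v$ processors and $v+\varepsilon$ edges. It contains a block, so $\varepsilon\geq\beta-1\geq0$. Put $u=v-\beta(M-1)$. Since $N=K(M-1)+m$, summing over all components gives $\sum u=m$ and $\sum\varepsilon\leq\delta$.

The processors of the component can send only its blocks, of which $\beta N-v-\varepsilon$ copies are missing. The number $W$ of their send ports that are idle in the last round therefore satisfies
\[
W\geq kv-(\beta N-v-\varepsilon)=Ku+\varepsilon-\beta m\geq Ku-m-\varepsilon(m-1).
\]
We claim that $W\geq\rho z$ for the integer $z=au-\varepsilon$. This is trivial for $z\leq0$. If $z\geq1$, then $u\geq1$. Substituting $\varepsilon=au-z$ and using~\eqref{eq:rho} and $m-1=\rho+\omega>\rho$, we obtain
\[
W\geq(\rho+1)u-1+(z-1)(m-1)\geq\rho+(z-1)\rho=\rho z .
\]
Hence $\sum W\geq\rho(am-\delta)=\rho(m-b)=k+b\omega$. Of the $kN+k$ send ports in the system, at most $kN-b\omega$ are thus used in the last round. But at least $KN-(N+\delta)=kN-\delta$ copies are missing, and $b\omega>\delta$.
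\end{proof}

If $n=k\Gamma+1>1$ blocks are broadcast in $q+\Gamma$ rounds, then by Observation~\ref{obs:cut} $k+1$ blocks are broadcast in $q+1$ rounds. The two lemmas therefore show that $T^*$ rounds are necessary.

\subsection{The communication pattern}

If $q=1$, then $p=K$ is not exceptional, $c=1$, and the upper bound is easy. In each of the first $\ceiling{(n-1)/k}$ rounds the root sends a new block to each processor, which passes it to the other $k-1$ in the next round. In the last round the root sends the remaining block to everyone. From now on $q\geq2$.

We first describe an endless broadcast of blocks $(g,i)$, where $g\in\mathbb Z$ is the \emph{generation} and $i\in\{0,\ldots,k-1\}$ is the \emph{lane}. Lane numbers are taken modulo $k$. A message with block $(g,i)$ in round $g+\alpha$ has \emph{age} $\alpha$. Messages of age $d+1$ are \emph{late}, and those of age $d+2$ are \emph{overdue}.

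A \emph{team} of type $(\alpha,s)$ in lane $i$ consists of $s$ processors numbered $0,\ldots,s-1$. Member $g\bmod s$ is \emph{on duty} for generation $g$ and receives $(g,i)$ at age $\alpha$. The other members receive it at age $\alpha+s$. The \emph{lead} of the team is $d+2-\alpha-s$. A \emph{plan} is a set of messages that satisfies the following correctness conditions.

\begin{enumerate}
\item\label{c:teams} In each lane the non-root processors are partitioned into teams of lead at most $2$, and they receive the blocks of the lane as their teams prescribe.
\item\label{c:tree} The root sends each block once, at age $0$. At each of the ages $1,\ldots,d$, every other processor that has the block sends it on all $k$ ports.
\item\label{c:send} Every non-root sender has received the block in an earlier round, and no processor sends more than $k$ messages in a round.
\end{enumerate}

The lead $\lambda(r)$ of processor $r$ is the sum of the leads of its $k$ teams. It measures how many receive ports $r$ has left when the pipeline is stopped.

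\begin{lemma}\label{lem:lead}
Let $\Gamma\geq0$, and run a plan for the generations $g\geq1$ up to and including round $\Gamma+d$. No processor receives more than $k$ messages in a round. At the end, a non-root processor $r$ has at most one block of a generation beyond $\Gamma$. If it has one, we call it a \emph{carrier}. Of the blocks of generations $1,\ldots,\Gamma$, it lacks at most $k-\lambda(r)+1$ if it is a carrier, and at most $k-\lambda(r)$ otherwise.
\end{lemma}
\begin{proof}
A member of a team of type $(\alpha,s)$ receives generation $g$ in a round congruent to $g+\alpha$ modulo $s$, at an age that depends only on $g\bmod s$. It therefore receives at most one block per lane and round.

In the following round, blocks of generations beyond $\Gamma$ have age at most $d$. By Conditions~\ref{c:tree} and~\ref{c:send}, a processor cannot have two of them.

By round $\Gamma+d$ of the endless broadcast, a member of a team of lead $\ell$ has received all generations up to $\Gamma+d-\alpha-s=\Gamma+\ell-2$, and exactly one later generation $g^*$. In this lane it lacks at most $1-\ell$ of the generations $1,\ldots,\Gamma$ if $g^*\leq\Gamma$, and at most $2-\ell$ if $g^*>\Gamma$. Now sum over the lanes.
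\end{proof}

\subsection{The receive and send schedules}

By Lemma~\ref{lem:lead}, we want plans in which every lead is large.

\begin{lemma}\label{lem:plan}
There is a plan with no message of age above $d+2$ and with the following properties.
\begin{enumerate}
\item[(a)] If $p$ is not exceptional, all non-root processors have lead at least $h$. Overdue messages occur only if $\delta<k$, and then there are at most $\delta$ per generation.
\item[(b)] If $p$ is exceptional, all non-root processors have lead at least $0$, and those that receive some block at an age below $d$ have lead at least $1$. There are at most $k$ overdue messages per block.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The tree.} Up to age $d$, each block follows a tree on the nodes $w=0,\ldots,M-1$. Let $\alpha(w)$ be the number of base-$K$ digits of $w$, with $\alpha(0)=0$. Node $w$ receives the block at age $\alpha(w)$. At each age $\beta$ with $\alpha(w)<\beta\leq d$, it sends the block to the nodes $w+jK^{\beta-1}$, $1\leq j\leq k$. The nodes $w<M/K$ are \emph{inner} nodes, and the others, with $\alpha(w)=d$, are \emph{leaves}. As $K^{\beta-1}$ nodes send at age $\beta$,
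\[
A:=\sum_w(d-\alpha(w))=(M-1)/k .
\]

\emph{The columns.} We will choose $0\leq G<M$ and $m\geq1$ with
\[
kG+m=N-M+1,\qquad\text{that is,}\qquad N=k(A+G)+m ,
\]
and declare $G$ nodes \emph{long}. For $\delta<k$ this $m$ will agree with~\eqref{eq:exc}. The remaining inner nodes are \emph{short}, and the remaining leaves are \emph{free}. The non-root processors are split into $k$ \emph{columns} of size $A+G$ and $m$ \emph{shared} processors $e=0,\ldots,m-1$.

In lane $i$, column $i$ is partitioned into one team for each node that is not free. A short node $w$ gets type $(\alpha(w),d-\alpha(w))$, which has lead $2$. A long node $w$ gets type $(\alpha(w),d-\alpha(w)+1)$, which has lead $1$. The single member of the team of a long leaf is called a \emph{helper}.

The member on duty acts as node $w$, and at a long node it also sends $k$ late messages. In a team of size $s$ it thus sends in the $s$ rounds after receiving the block, and has finished before it starts sending for its next duty. The members off duty receive the block at age $d$ in short teams and at age $d+1$ in long teams.

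\emph{The outsiders.} The non-root processors outside column $i$ are the \emph{outsiders} of lane $i$. Except in Case~5 below, each forms a team by itself. It is either \emph{early}, of type $(d,1)$ and lead $1$, or \emph{late}, of type $(d+1,1)$ and lead $0$.

Let $S$ be the total size of the short teams in a column. The free leaves are played by the off-duty members of short teams and by the early outsiders. Exactly $M$ non-root processors have a block after age $d$, so the number of early outsiders must be
\[
X=M-G-S .
\]
This leaves $kG+m-1-(A-S)$ late outsiders, a number that must be non-negative.

Each block then needs $N-M=kG+m-1$ late messages. The long nodes send $kG$ of them, and early shared processors must send the other $m-1$. Senders and receivers can be paired arbitrarily. In Cases~1--3 we use the \emph{wrap-around rule}: shared processor $e$ owns the ports $ek,\ldots,ek+k-1$, and port $P$ is allotted to lane $\floor{P/m}$. Each lane gets $m$ ports and uses $m-1$ of them. This yields a plan, provided that the owners of the $m$ ports are early in the lane.

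\medskip\noindent\emph{Case 1: $h\geq2$.}
Take $G=0$ and $m=N-M+1$. Then $S=A$ and $X=M-A$, and there are $m-1$ late outsiders. In lane $i$, make early the $h-2$ columns $i-1,\ldots,i-(h-2)$ and all shared processors $e$ with $(i-\floor{ek/m})\bmod k<h$. For these $e$, the equally spaced points $ek/m$ lie in a half-open arc of length $h$ on a circle of length $k$, so there are at most $\ceiling{hm/k}$ of them. As $hN\leq KM-1=k(M+A)$, we have chosen at most
\[
(h-2)A+\ceiling{hm/k}=\ceiling{hN/k}-2A\leq M-A=X
\]
outsiders. Make arbitrary further outsiders early until there are $X$. All leads are now at least $h$.

It remains to check the owners. From $(h+1)N\geq KM$ and $M\geq K\geq h+1$ we get
\[
(h+1)(m-1)\geq(k-h)M\geq(k-h)(h+1).
\]
Hence $(h-1)m\geq(h-1)(k-h+1)\geq k-1$. All ports of $e$ thus belong to the $h$ lanes starting with $\floor{ek/m}$, and $e$ is early in these.

\medskip\noindent\emph{Case 2: $k=1$.}
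Here $h=1$. Take $m=1$ and $G=N-M\leq A$. We first choose long inner nodes whose values $d-\alpha(w)$ sum to $G$. These values are non-increasing in $w$ and include all of $d,\ldots,1$. So we can take the longest prefix with sum at most $G$ and, if necessary, one later node. We then add the first few leaves, until there are $G$ long nodes. The number of leaves needed is the sum of $d-\alpha(w)-1$ over the chosen inner nodes. This is at most $A-M/2$, which is less than the number $M/2$ of leaves. Now $S=A-G$ and $X=1$. The only outsider is early, and all leads are at least $1$.

\medskip
In the remaining cases $k\geq2$ and $h=1$. We choose $m\in\{1,\ldots,k\}$ and let the nodes $w<G$ be long. Since $kG+m=kM-\delta$, we have $G\leq M-2$ if $\delta\geq k$, and $G=M-1$, $m=k-\delta$ otherwise. From $KM\leq2N\leq2(M+kG+k-1)$ we get $2kG\geq(k-1)(M-2)\geq2A-1$. Thus
\begin{equation}\label{eq:GA}
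kG\geq A ,
\end{equation}
and the number of late outsiders is non-negative.

\medskip\noindent\emph{Case 3: $\delta\geq k$.}
If $G\geq M/K$, then $S=0$ and $X=M-G\geq2$. Otherwise $S\leq A-G$ and $X\geq M-A\geq2$. The $m\leq k$ ports of a lane have at most two owners. Make these early, together with arbitrary further outsiders up to a total of $X$. All leads are at least $1$.

\medskip
If $\delta<k$, then $S=0$ and $X=1$, so each block has only one early outsider. Shared processor $e$ becomes the early outsider of the $a$ lanes $b+ae,\ldots,b+ae+a-1$ and sends $m-1$ late messages in each. These lanes give it lead $a\geq1$ and, by~\eqref{eq:rho}, leave it $\rho$ ports. The $b$ \emph{extra} lanes $j=0,\ldots,b-1$ remain. Put $x_j=\floor{jm/b}$. These numbers are distinct, and we number the shared processors modulo $m$.

\medskip\noindent\emph{Case 4: $\delta<k$ and $b\omega\leq0$.}
Either there are no extra lanes, or $\rho\geq m-1$ and $x_j$ can serve lane $j$ in the same way.

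\medskip\noindent\emph{Case 5: $\delta<k$ and $b\omega>0$.}
All exceptional $p$ fall under this case. We have $1\leq\omega\leq m-3$, and each column has $M-1-M/K\geq k-1$ helpers. Call the last of them its \emph{relay}.

In extra lane $j$, the shared processors $x_j$ and $x_j+1$ form a team of type $(d,2)$, which has lead $0$, with $x_j$ on duty for the even generations. The member on duty plays the free leaf and sends $\rho$ late messages. A set $V_j$ of $\omega-1$ further outsiders, none of them a relay, get type $(d+2,1)$, which has lead $-1$. All other outsiders are late. Each block of lane $j$ now needs $\omega$ overdue messages and $N-M-\omega=kG+\rho$ late messages, and the latter are provided.

For a given generation, the $b$ pairs have $b$ different members on duty. So in each round the other $m-b$ shared processors have $\rho$ spare ports each, and $\rho(m-b)\geq b\omega$ by~\eqref{eq:rho}. Assign the $b\omega$ overdue messages of the round to different spare ports. For each assigned port of $e$, processor $e$ takes over one late message from the relay of column $b+ae$. It has that block, because it is early in that lane, and the relay has $k\geq\rho$ such messages. The relay uses the freed port for the overdue message. It has that block too, because it is a late outsider in every extra lane. This is a plan, and it remains to choose the sets $V_j$.

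If $p$ is not exceptional, take the shared processors $V_j=\{x_j+2,\ldots,x_j+\omega\}$. A processor lies in $V_j$ only if $jm/b$ lies in a certain half-open arc of length $\omega-1$ on a circle of length $m$. It thus lies in at most $\ceiling{b(\omega-1)/m}$ of the sets. This is at most $a-1$, because $b\omega\leq\delta=(a-1)m+b$. All leads are therefore at least $1$, and (a) holds.

If $p$ is exceptional, let $V_j$ be the first $\omega-1$ helpers of column $j+1$. These have lead $0$ and receive no block at an age below $d$. All other leads are at least $1$, and (b) holds.
\end{proof}

We now stop the pipeline, spending the last coins as in Lemma~\ref{lem:coins}.

\begin{theorem}\label{thm:rounds}
For all $1\leq k<p$ and $n\geq1$, the smallest number of rounds in which $n$ indivisible blocks can be broadcast on $p$ fully connected processors with $k$ independent ports is the number $T^*$ in~\eqref{eq:T}.
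\end{theorem}
\begin{proof}
Only the upper bound for $q\geq2$ remains. We may add dummy blocks, which are not actually sent.

Let $p$ be non-exceptional, and put $\Gamma=\ceiling{(n-c)/k}\geq0$ and $T=\Gamma+q$. We broadcast the generations $1,\ldots,\Gamma$ and $c$ \emph{final} blocks. By Lemma~\ref{lem:coins}, we can distribute all coins of the last $q$ rounds among the final blocks so that each gets value at least $N$. Run the plan of Lemma~\ref{lem:plan} up to round $T-1=\Gamma+d$. For $g>\Gamma$, block $(g,i)$ stands for the final block that got coin $i$ of round $g$.

In round $T$, the messages for generations up to $\Gamma$ are sent as planned. By Condition~\ref{c:tree}, none of them is sent by the root or by a carrier. A coin of value $K^j$ with $j\geq1$ has produced $K^{j-1}$ carriers. If a final block has $H$ carriers and $R$ coins of value $1$, then $KH+R\geq N$. So the $kH$ ports of its carriers and its $R$ ports of the root suffice for the $N-H$ processors that lack it.

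What is still missing are the overdue messages of generation $\Gamma$. If there are any, then $\delta<k$ and there are at most $\delta$ of them. In that case the only final block has coins of value $N+\delta$, so it can do without $\delta$ ports of the root. The root uses these to send the missing messages in round $T$.

Every message of round $T$ supplies a different missing copy. A carrier lacks $c-1$ final blocks, and any other processor lacks $c$. By Lemma~\ref{lem:lead}, processor $r$ thus receives at most $k-\lambda(r)+c\leq k-h+c\leq k$ messages.

Now let $p$ be exceptional. For $n=1$ the same schedule with $\Gamma=0$ works, as there is only one block to receive. For $n>1$ put $\Gamma=\ceiling{n/k}$, so that $T=\Gamma+q=T^*$, and use no final blocks. Run the plan for the generations $1,\ldots,\Gamma$ up to round $T$. In place of generation $T-1>\Gamma$, the root sends generation $\Gamma$ a second time. The receiver in lane $i$ has all its send ports available in round $T$, and it sends the at most $k$ overdue messages of $(\Gamma,i)$ in that round. Its own planned reception of this block is dropped. By Lemmas~\ref{lem:lead} and~\ref{lem:plan}(b), no processor lacks more than $k$ blocks before round $T$.
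\end{proof}

\subsection{Computing the schedules}

We use a word RAM with multiplication and division whose words hold $p^2$ and $n$. P\u{a}tra\c{s}cu and Thorup~\cite{PT} maintain a set of $s$ keys of $w$ bits, where $w$ is the word length, deterministically in $O(s)$ space, with insertion, rank and predecessor search in $O(1+\log s/\log w)$ time. For $s=O(q)$ this is constant. Hence, if a list is a concatenation of $O(q)$ pieces of known lengths, then after $O(\log p)$ preprocessing we can convert between a position and the pair (piece, offset) in constant time. A piece that consists of equally long parts is resolved further by one division.

\begin{theorem}\label{thm:compute}
For all $1\leq k<p$ and $n\geq1$ there is a broadcast schedule for $k$ independent ports with $T^*$ rounds and the following property. After preprocessing in $O(\log p)$ time and space on a word RAM, with no communication, any processor can list the partners and blocks of all its send and receive operations in any given round in $O(k)$ time.
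\end{theorem}
\begin{proof}
The case $q=1$ is immediate. Otherwise, all parameters are found in $O(q)$ steps. We fix each pairing that was left open by matching the $x$th entry of one list with the $x$th entry of another. It suffices to convert between entries and positions in constant time. A processor can then go through its $k$ lanes, its $k$ send ports and, in the last round, the $c\leq k$ final blocks.

\emph{Teams.} Number the processors column by column, with the teams in node order and the shared processors last. The nodes split into $O(q)$ intervals on which the team type is constant, and these are the same in all lanes. So we can convert between a processor and its column, node and member number. The same holds for the lists of off-duty members of short teams and of long teams, where for generation $g$ the members $x$ of a team of size $s$ are ordered by $(x-g)\bmod s$.

Let the arbitrary early outsiders be the lowest-numbered available ones. Then the outsiders of each type in a lane form $O(1)$ intervals, whose ends are computed in constant time when needed. In Case~1, for example, the prescribed shared processors of lane $i$ are those with $\ceiling{(i-h+1)m/k}\leq e<\ceiling{(i+1)m/k}$, taken modulo $m$. A processor thus finds its team in any lane, and with it the generations that it receives and sends in a given round.

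\emph{Messages of the plan.} Tree neighbors are found from $\alpha(w)$ and a table of powers of $K$. The interval of free leaves is matched with the off-duty members of short teams, followed by the outsiders that receive at age $d$. For late messages, the ports of the long nodes and then those of the shared processors are matched with the off-duty members of long teams and then the late outsiders.

In Case~5, the overdue receivers, $\omega$ per extra lane, are matched with the spare ports, $\rho$ per processor, and spare port $z$ replaces port $z$ of the relay. Exactly $\floor{e(m-b)/m}$ shared processors below $e$ are different from all $x_j$. The $y$th such processor, counted from $1$, is $\ceiling{ym/(m-b)}-1$. When the members $x_j+1$ are on duty, these numbers are shifted by one.

\emph{The last round.} Put $u_q=c$ and $u_j=\min\{u_{j+1},c_j\}$. Of the coins of value $K^j$, taken in lane order, give $\mu_j$ to each final block $\gamma=0,\ldots,u_{j+1}-1$, and then one to each $\gamma$ with $u_j\leq\gamma<u_{j+1}$. This is the distribution from the proof of Lemma~\ref{lem:coins}. Leftover coins go to final block $0$. For $j\geq1$, the carriers of coin $i$ of value $K^j$ are the members on duty for generation $T-j$ at the nodes $w<K^{j-1}$ of lane $i$.

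List first the carriers of leftover coins, one piece for each $j$. Then list the other carriers by final block, decreasing $j$, lane and node. The blocks $\gamma$ with $u_f\leq\gamma<u_{f+1}$ give equally long parts, so we have one piece for each $f$. Within such a part, the coins of value $K^j$ with $j\geq f$ begin at offset $\sum_{j'>j}\mu_{j'}K^{j'-1}$. These offsets do not depend on $\gamma$, so one table serves all parts. End the list with the non-carriers, which are the members on duty for generation $\Gamma$ at the long nodes, and the shared processors.

In this list the carriers of each final block form an interval. Their ports, followed by the root's ports for that block, are matched with the entries outside the interval. The additional messages of round $T$ for generation $\Gamma$ are matched with the list of overdue receivers described above.
\end{proof}

As in the one-ported case~\cite{Traff}, the schedules also solve the reduction problem.

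\begin{observation}
Let $k<p$, let the operator be associative and commutative, and let each message be a partial result for one block. Then reducing $n$ blocks to the root takes exactly $T^*$ rounds, with schedules computed as in Theorem~\ref{thm:compute}.
\end{observation}
In our schedules each block travels along a spanning tree, so reversing time and directions gives a reduction. Conversely, in a reduction each contribution to a block reaches the root along a chain of messages for that block, so the reversal is a broadcast.

\section{Circulant Graphs}

Call a schedule \emph{circulant} if each round has skips $t_1,\ldots,t_k$ such that every processor $r$ uses its $i$th port, if at all, to send to $(r+t_i)\bmod p$. The skips may change freely from round to round. For $k=1$ this restriction costs nothing~\cite{Traff}. With three or more ports it does.

\begin{theorem}\label{thm:circulant}
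Let $k\geq3$, $q\geq2$ and $p=1+(K^q-1)/k$, and let $n$ be a positive multiple of $k$. Then every circulant broadcast schedule has more than $T^*$ rounds.
\end{theorem}
\begin{proof}
Here $N=1+K+\cdots+K^{q-1}$, so one coin of each value makes a group. Hence $c=k$ and $T^*=q+n/k-1$. By Observation~\ref{obs:cut}, it suffices to exclude a circulant broadcast of $k$ blocks in $q$ rounds.

Such a broadcast makes $kN=K^q-1$ copies, so every coin yields its full value. As $N\equiv1\pmod K$, each block has exactly one coin of value $1$. Let the last round have skips $t_1,\ldots,t_k$, and let the root send block $\gamma$ to $t_\gamma$ in that round. Let $C_\gamma$ be the set of non-root processors that have block $\gamma$ before it. They all forward the block on all ports. The sets $C_\gamma$ are therefore disjoint, and each has size $(N-1)/K>0$.

Identify a set with its generating polynomial in $\mathbb Z[x]/(x^p-1)$, and let $J=1+x+\cdots+x^{p-1}$. Every non-root processor gets block $\gamma$ exactly once, so
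\[
C_\gamma\cdot(1+x^{t_1}+\cdots+x^{t_k})=J-1-x^{t_\gamma}.
\]
Multiply this by $C_1$, and the equation for block $1$ by $C_\gamma$. Since $C_1J=|C_1|J=C_\gamma J$, we obtain
\[
C_1(1+x^{t_\gamma})=C_\gamma(1+x^{t_1}).
\]
For $\gamma\neq1$, each element of $C_1$ occurs on the left and is not in $C_\gamma$, so it lies in $C_\gamma+t_1$. The sizes being equal, $C_\gamma=C_1-t_1$. Thus $C_2=C_3$, which contradicts disjointness.
\end{proof}

\section{Summary}

For fully connected systems with $k<p$ independent ports, we determined the exact number of rounds for broadcast and commutative reduction of $n$ blocks. The optimal schedules need $O(\log p)$ preprocessing per processor and constant time per port and round on a word RAM. The results are theoretical, and we report no implementation. We have not determined the optimum for $k\geq p$, for distinct partners with $p\leq(k+1)^3$, or for circulant schedules with $k\geq2$. The last question is the one that matters for all-broadcast.

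\appendix
\section{Distinct Partners}\label{app:distinct}

\begin{theorem}
For $p>(k+1)^3$, Theorems~\ref{thm:rounds} and~\ref{thm:compute} remain true if the messages that a processor sends in a round must go to different processors.
\end{theorem}
\begin{proof}
The lower bounds carry over, and $k=1$ needs no change. Let $k\geq2$. We have $d\geq3$, so $A\geq K^2+K+1>k^2+2k$. A processor that sends only one block in a round already has distinct partners. This leaves the shared processors, the relays and the root.

Let the \emph{zone} of lane $i$ consist of the members of the teams of inner nodes in column $i+1$. The zones are disjoint, and each has at least $A$ processors. A processor in the zone of lane $i$ is a late outsider of that lane unless it is among the arbitrarily chosen early ones. We now choose those from the zone last.

In Case~5 a column has at least $2k$ helpers. We let the last $k$ of them be relays, so that no relay is in a set $V_j$. Spare port $z$ now replaces the first port of relay $z$. A relay then sends at most one overdue message per round.

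Call a late message of a block \emph{special} if it belongs to a relay, taken over or not, or to the first or last shared processor that serves the block. Any other shared processor serving the block serves only this lane. There are at most $k^2+2k<A$ special messages.

There are also at least as many late outsiders as special messages. In Case~1, all late receivers are outsiders. In Cases~3--5, at most $A$ late receivers are not outsiders, while at least $A$ late messages are not special. The latter follows from~\eqref{eq:GA} in Cases~3 and~4, and from $k(G-k)=k^2(A-1)\geq A$ in Case~5.

Either the whole zone is late, or all late outsiders are in the zone. So we can send all special messages into the zone. The messages of a shared processor in different lanes then go to different zones. The overdue message of a relay goes to a helper or a shared processor, and these are in no zone.

Before round $T$, the root sends to different columns. In round $T$, if $c\geq2$, it sends final block $\gamma$ only to carriers of final block $(\gamma+1)\bmod c$, of which there are at least $(N-k)/K\geq k$. If $c=1$, it sends at most one block, except in Case~5 with non-exceptional $p$. There it sends the final block to the $m$ shared processors, and the $M-1=G$ carriers serve the other $kG$ non-carriers. For each extra lane $j$, the root takes over one late message from each of $\omega$ relays of column $j$. These messages go to different processors in the zone of lane $j$. The relays use the freed ports for the overdue receivers of $(\Gamma,j)$.

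These changes only reorder a constant number of intervals in each list in the proof of Theorem~\ref{thm:compute}, so the time bounds are unaffected.
\end{proof}

\end{document}
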